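# Generative models for the $k$-dimensional marginals of fBm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of generating fractional Brownian motion with Hurst parameter $H$ when the path is read at only $k$ times, which are unknown when the generator is built. The error is the largest Wasserstein distance, for the maximum norm, between $k$-dimensional marginals. For Gaussian series with $N$ terms, the optimal error has exact order $N^{-2H-1/2}$ for $k=2,3$, and $N^{-H}\min(1,k/N)^{1/2}$ for $k\ge4$. A single series attains all these rates, whereas a truncated expansion never improves on $N^{-H}$. For ReLU neural networks, the least complexity giving an error $\varepsilon$ is $\min(k,\varepsilon^{-1/H})^{1/2}$, up to powers of $\log(1/\varepsilon)$.

**Keywords:** fractional Brownian motion, finite-dimensional distributions, Wasserstein distance, neural networks, generative models

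**MSC:** 60G15, 60G22, 62M45

## 1 Introduction

A generative model for a stochastic process is a function $f(t,z)$ such that $f(\cdot,G_{1:N})$ has nearly the desired distribution, where $G_{1:N}$ is a standard Gaussian vector. For fractional Brownian motion (fBm) $B$ on $[0,1]$, Allouche, Girard and Gobet [1] built a ReLU network with uniform error $N^{-H}(1+\log N)^{1/2}$ and nearly linear complexity in $N$. Their network imitates a *Gaussian series with $N$ terms*,

$$X(t)=\sum_{i=1}^N u_i(t)G_i,\qquad u_i\in\mathscr C^0([0,1],\mathbb R),\tag{1}$$

obtained by truncating a wavelet expansion. Kühn and Linde [17] proved that no truncated expansion converges faster.

In this model, time is an input of the network. The user draws the noise once and then evaluates the path at the dates of interest, such as the fixing dates of an option. This suggests the following question. *What does a generator cost if it must serve every user, but each user looks at no more than $k$ dates?* We measure the error by

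$$d_k(X):=\sup_{T\subset[0,1],\ \#T\le k}\mathcal W\big((X(t))_{t\in T},(B(t))_{t\in T}\big),\tag{2}$$

where $\mathcal W(U,V)$ is the minimum of $\mathbb E\max_i|U_i-V_i|$ over all couplings. Equivalently, $d_k(X)$ is the largest bias on a $1$-Lipschitz functional of $k$ values of the path.

We answer this question for series, up to constants (Theorem 1), and for networks, up to logarithms (Theorem 3). Take Brownian motion and a tolerance $\varepsilon$. A truncated expansion needs at least of order $\varepsilon^{-2}$ terms as soon as $k=2$. The best series needs of order $\varepsilon^{-2/3}$ terms for two or three dates, and $\sqrt k/\varepsilon$ terms for $4\le k\le\varepsilon^{-2}$ dates. In the same range, the best network has complexity about $\sqrt k$.

We are not aware of an earlier study of (2). The closest works on series concern two dates or the whole path. Kahane [16] and Talagrand [23] approximated the variances of the increments of fBm in dimension $N$, with relative errors $N^{-1}$ (for $H=1/2$) and $N^{-H}$ respectively. The exponent $3/2$ appears in Gluskin's estimate [12] of the Kolmogorov widths of $W_1^2$ in the uniform norm, where no positive definiteness is required. For whole paths, Maiorov [19] showed that the average Kolmogorov widths of Brownian motion have order $N^{-1/2}$.

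On the algorithmic side, answering a few queries about a large random object is the theme of [15], and the virtual Brownian tree [18] does so with a pseudorandom generator. Bailey and Telgarsky [4] showed how a network can increase the dimension of its noise. Our network combines two known tools: hashing with limited independence [8, 24] and bit extraction [5, 25].

Section 2 contains the statements and Section 3 the proofs. A coupling inequality for weakly correlated Gaussian variables is proved in the Appendix.

**Notations:** The constants $c,C>0$ depend only on $H$ and may change between occurrences. For an interval $I=[s,t]$ we write $|I|=t-s$ and $x(I)=x(t)-x(s)$. The Euclidean norm is $|\cdot|$, the standard deviation is $\operatorname{sd}$, the standard Gaussian distribution function is $\Phi$, and $\sigma(x)=\max(x,0)$.

## 2 Preliminaries and main results

### 2.1 Three facts about fBm

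Fix $H\in(0,1)$ and normalize $B$ by $\operatorname{sd}B(I)=|I|^H$. First, the harmonizable representation gives a constant $c_H>0$ such that

$$\operatorname{Var}\Big(\sum_l z_lB(t_l)\Big)=c_H\int_{\mathbb R}\Big|\sum_l z_l(e^{\mathbf it_l\theta}-1)\Big|^2|\theta|^{-2H-1}\,d\theta.\tag{3}$$

Second, the moving average representation [20] gives

$$\operatorname{Var}\big(B(t)\mid B(u),\,u\le s\big)\ge c\,(t-s)^{2H},\qquad 0\le s<t.\tag{4}$$

Third, see [21], [3] or [1, Appendix B], we have

$$B(t)=\sum_{j,m\in\mathbb Z}2^{-jH}\big(\Psi(2^jt-m)-\Psi(-m)\big)G_{j,m}\tag{5}$$

with independent standard Gaussian coefficients. Here $\Psi$ is a normalized fractional primitive of a Lemarié–Meyer wavelet. It is a real Schwartz function with Fourier transform supported in $[-8\pi/3,8\pi/3]$. We fix a wavelet whose cutoff is in the Gevrey class of order $2$, as in [9]. Then $\widehat\Psi$ is in that class too, and

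$$|\Psi(x)|\le Ce^{-c\sqrt{|x|}},\qquad \|\Psi^{(q)}\|_\infty\le C\,9^q\quad(q\ge0).\tag{6}$$

### 2.2 Gaussian series: main result

The case $k=1$ is solved exactly by $X(t)=t^HG_1$. For $k\ge2$, set

$$e_k(N):=\begin{cases}N^{-2H-1/2},&k=2,3,\\ N^{-H}\min(1,k/N)^{1/2},&k\ge4.\end{cases}$$

**Theorem 1.** *Let $N\ge1$.*

1. *There is a series $X$ with $N$ terms such that $d_k(X)\le C\,e_k(N)$ for all $k\ge2$.*
2. *Every series $X$ with $N$ terms satisfies $d_k(X)\ge c\,e_k(N)$ for all $k\ge2$.*
3. *If $X$ consists of $N$ terms of an exact expansion $B=\sum_{i\ge1}u_iG_i$, then $d_2(X)\ge cN^{-H}$.*

**Remark 1.** The optimal series keeps the fine wavelets and feeds them with nearly uncorrelated combinations of the same Gaussian variables. The remaining correlations are of order $N^{-1/2}$. They are most visible on two increments of length $1/N$ that are far from each other and from the origin. Observing such a pair takes four dates, which explains the change of exponent at $k=4$.

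Bounding the maximum of $k$ Gaussian errors in the usual way would lose a factor $\sqrt{\log k}$. The next inequality avoids this loss. For positive weights $\kappa_i$, let $\mathcal W_\kappa$ be defined like $\mathcal W$, with the norm $\|x\|_\kappa=\max_i|x_i|/\kappa_i$.

**Proposition 2.** *Let $Y$ be a centered Gaussian vector with unit variances, such that $|\mathbb E Y_iY_l|\le\alpha_i\alpha_l$ for $i\ne l$, where $\alpha_i>0$. Let $G$ be a standard Gaussian vector of the same finite dimension. For every $\tau\ge0$,*

$$\mathcal W_\kappa(Y,G)\le4\tau+14\Big(\sum_i\frac{\alpha_i^4}{\kappa_i^2}\,e^{-\tau^2\kappa_i^2/128}\Big)^{1/2}.$$

In particular, $k$ jointly Gaussian standard variables with correlations at most $\delta$ in absolute value are within distance $14\,\delta\sqrt k$ of independent ones. The comparison inequalities of [6, 7] concern the maximum of the coordinates, while this one concerns the whole vector. The coupling is not required to be jointly Gaussian, so Theorem 1 does not conflict with [17] for large $k$.

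### 2.3 ReLU networks: main result

We consider feedforward ReLU networks $f(t,z)$ with any latent dimension. As in [25], connections may skip layers. The complexity is the total number of neurons and nonzero parameters. Let $\mathcal C_k(\varepsilon)$ be the least complexity for which $d_k(f(\cdot,G_{1:N}))\le\varepsilon$.

**Theorem 3.** *There is $\varepsilon_0>0$, depending only on $H$, such that for all $\varepsilon\le\varepsilon_0$ and all integers $k\ge1$,*

$$c\sqrt K\le\mathcal C_k(\varepsilon)\le\sqrt K\,\big(\log(1/\varepsilon)\big)^C,\qquad K:=\min(k,\varepsilon^{-1/H}).$$

**Remark 2.** We do not determine the optimal power of the logarithm. The construction uses exact real arithmetic and large weights, and its depth may be comparable to its complexity. It needs no cryptographic assumption.

### 2.4 Discussion

Table 1 expresses the results in terms of the tolerance.

| | $k=2,3$ | $4\le k\le\varepsilon^{-1/H}$ | $k\ge\varepsilon^{-1/H}$ |
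|---|---|---|---|
| truncated expansion (terms) | $\varepsilon^{-1/H}$ | $\varepsilon^{-1/H}$ | $\varepsilon^{-1/H}$ |
| best series (terms) | $\varepsilon^{-2/(4H+1)}$ | $(k/\varepsilon^2)^{1/(2H+1)}$ | $\varepsilon^{-1/H}$ |
| best network (complexity) | $1$ | $\sqrt k$ | $\varepsilon^{-1/(2H)}$ |

*Table 1: Cost of achieving $d_k\le\varepsilon$. The middle row is exact up to constants, and the other two up to powers of $\log(1/\varepsilon)$.*

For fixed $k\geq2$, every generator that is linear in the noise needs a number of inputs polynomial in $1/\varepsilon$. A nonlinear generator needs only polylogarithmic complexity.

## 3 Proofs

Subsections 3.1 and 3.2 prove Theorem 1, and Subsection 3.3 proves Theorem 3.

### 3.1 Construction of the optimal series

#### 3.1.1 Splitting fBm into independent blocks

For $m\in\mathbb Z$, define its level, position and basis function by

$$j_m=\lfloor\log_2(1+|m|)\rfloor,\qquad x_m=m2^{-j_m}\in(-2,2),\qquad g_m(t)=2^{-j_mH}\Psi(2^{j_m}t-m).$$

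Level $j$ contains at most $2^{j+1}$ indices. Writing $j=a+j_m$ in (5) gives

$$B(t)=\sum_{a\in\mathbb Z}2^{-aH}\big(Z_a(2^at)-Z_a(0)\big),\tag{7}$$

where the $Z_a$ are independent copies of $Z=\sum_mg_mG_m$.

Put $\rho_m(t)=1+|2^{j_m}t-m|$. Since $\Psi$ is a Schwartz function,

$$|g_m(t)|\le C2^{-j_mH}\rho_m(t)^{-4},\tag{8}$$

$$|g_m(t)-g_m(s)|\le C2^{-j_mH}\min(1,2^{j_m}|t-s|)\big(\rho_m(s)^{-4}+\rho_m(t)^{-4}\big),\tag{9}$$

$$|g_m(t)-g_m(0)|\le C|t|(1+|m|)^{-7}\qquad\text{if }|t|\le1/4.\tag{10}$$

For (10), note that $\rho_m\ge\frac34(1+|m|)$ on $[-1/4,1/4]$.

#### 3.1.2 How to share $n$ Gaussian variables among all the wavelets

Define

$$r(m,m')=(1+|j_m-j_{m'}|)^2\big(1+2^{j_m\wedge j_{m'}}|x_m-x_{m'}|\big),\qquad\phi(x)=\min(x^2,x^{H/2}).$$

The function $\phi$ is increasing, and $\phi(xy)\le y^2\phi(x)$ for $y\ge1$. Since $H/2<H<2H<2$,

$$\sum_{j\in\mathbb Z}(2^jy)^{-\beta}\phi(2^jy)\big(1+|\log_2(2^jy)|\big)^9\le C,\qquad y>0,\ \beta\in\{H,2H\}.\tag{11}$$

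**Lemma 4.** *For each $n\ge1$ there are unit vectors $(v_m)_{m\in\mathbb Z}$ in $\mathbb R^n$ such that*

$$|\langle v_m,v_{m'}\rangle|\le Cn^{-1/2}\phi\big(r(m,m')/n\big),\qquad m\ne m'.$$

*Proof.* We choose the vectors in order of nondecreasing $|m|$, using an argument of Gluskin [13] at each step.

Fix $m$ and $y>0$. At level $j_m-\delta$, at most $2y/(1+\delta)^2$ indices $m'$ satisfy $r(m,m')\le y$. Hence at most $4y$ earlier indices do.

Let $F$ be the orthogonal complement of the earlier vectors with $r(m,m')\le n/8$. Its dimension is $n'\ge n/2$. Let $g$ be a standard Gaussian vector in $F$. For each other earlier index, put $\theta_{m'}=2(8r(m,m')/n)^{H/2}\ge2$. Grouping the values of $r$ dyadically gives

$$\sum_{m'}e^{-\theta_{m'}^2/2}\le n\sum_{q\ge0}2^q\exp(-2^{1+qH})=:C_1n.$$

Šidák's inequality [22] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore

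$$\mathbb P\big(|\langle g,v_{m'}\rangle|\le\theta_{m'}\text{ for all these }m'\big)\ge\prod_{m'}\big(1-e^{-\theta_{m'}^2/2}\big)\ge e^{-2C_1n}.$$

On the other hand, $\mathbb P(|g|\le\eta\sqrt{n'})\le(\eta\sqrt e)^{n'}<e^{-2C_1n}$ for a small constant $\eta$. So some $g\in F$ lies in all the slabs and has $|g|>\eta\sqrt{n/2}$. Take $v_m=g/|g|$, and use $\phi(x)\ge cx^{H/2}$ for $x\ge1/8$. □

Write $A_{mm'}=\langle v_m,v_{m'}\rangle-\mathbb 1_{m=m'}$, $j=j_m$ and $j'=j_{m'}$. From $|x_m-x_{m'}|\le4$ we get

$$|A_{mm'}|\le Cn^{-1/2}(1+|j-j'|)^4\,\phi(2^{j\wedge j'}/n).\tag{12}$$

The triangle inequality through any two points $s,t$ also gives

$$|A_{mm'}|\le Cn^{-1/2}(1+|j-j'|)^4\,\phi\Big(\frac{1+2^{j\wedge j'}|t-s|}{n}\Big)\rho_m(s)^2\rho_{m'}(t)^2.\tag{13}$$

#### 3.1.3 Approximation of one block

For $n\ge1$, set

$$Z^{(n)}(t)=\sum_mg_m(t)\langle v_m,G_{1:n}\rangle.$$

By (8) the sum converges uniformly, so $Z^{(n)}$ is a series with $n$ terms. Set also $Z^{(0)}=0$, $\bar n=\max(n,1)$ and

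$$R_n(I,I')=\mathbb E\,Z^{(n)}(I)Z^{(n)}(I')-\mathbb E\,Z(I)Z(I').$$

**Proposition 5.** *Let $n\ge0$. For every $T\subset\mathbb R$ with $\#T\le k$,*

$$\mathcal W(Z^{(n)}|_T,Z|_T)\le C\bar n^{-H}\min(1,k/\bar n)^{1/2}.\tag{14}$$

*For every interval $I$ and every $u>0$,*

$$|R_n(I,I)|\le C\bar n^{-2H-1/2}|I|^H,\qquad|R_n([0,u],I)|\le C\bar n^{-2H-1/2}u^H.\tag{15}$$

*Proof.* By (8) and (9), $\mathbb E\sup|Z|\le C\sum_j2^{-jH}\sqrt{j+1}\le C$ and $\operatorname{sd}Z(I)\le C\min(1,|I|)^H$. This settles $n=0$. Let $n\ge1$.

*Proof of (14).* Put $\rho_m=\min_{t\in T}\rho_m(t)$, $\phi_j=\phi(2^j/n)$ and $\ell_j=1+|j-\log_2n|$. For $m$ at level $j$, choose

$$\alpha_m^2=Cn^{-1/2}\phi_j\ell_j^8,\qquad\kappa_m=\phi_j\ell_j^9\rho_m.$$

We have $\phi_{j\wedge j'}\le(\phi_j\phi_{j'})^{1/2}$ and $1+|j-j'|\le\ell_j\ell_{j'}$, so (12) gives $|A_{mm'}|\le\alpha_m\alpha_{m'}$. Moreover,

$$\sum_{m:\,j_m=j}\frac{\alpha_m^4}{\kappa_m^2}\le\frac C{n\ell_j^2}\sum_{m:\,j_m=j}\rho_m^{-2}\le\frac{C\min(k,2^j)}{n\ell_j^2}.$$

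Apply Proposition 2 to any finite subfamily of $Y_m=\langle v_m,G_{1:n}\rangle$. With $\tau=0$ the bound is $C\sqrt{k/n}$. With $\tau=1$ it is $C$. Indeed, a level with $2^j\le n$ contributes at most $C\ell_j^{-2}$ to the sum. At any other level $\kappa_m\ge\ell_j$, and the contribution is at most $C2^{\ell_j}e^{-\ell_j^2/128}$.

By (8) and (11), for every $t\in T$,

$$\sum_m|g_m(t)|\kappa_m\le C\sum_j2^{-jH}\phi_j\ell_j^9\le Cn^{-H}.$$

Thus $y\mapsto(\sum_mg_m(t)y_m)_{t\in T}$ is $Cn^{-H}$-Lipschitz from $\|\cdot\|_\kappa$ to the maximum norm. Letting the finite subfamily increase to $\mathbb Z$ proves (14).

*Proof of (15).* We have $R_n(I,I')=\sum_{m,m'}A_{mm'}g_m(I)g_{m'}(I')$. By (8), (12) and (11),

$$|R_n(I,I')|\le Cn^{-1/2}\sum_j2^{-2jH}\phi_j\le Cn^{-2H-1/2}.$$

This gives the second inequality for $u\ge1/4$. For $u<1/4$, use (8), (10), (12) and $\phi(x)\le x^2$:

$$|R_n([0,u],I)|\le Cun^{-5/2}\sum_m\frac{4^{j_m}(1+j_m)^4}{(1+|m|)^7}\sum_{j'}(1+j')^42^{-j'H}\le Cun^{-5/2}.$$

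For the first inequality, we may now assume that $I=[s,t]$ has length at most $1$. Put $y_j=2^j|I|$ and $\omega(y)=\min(y^{1-H},y^{-H})$. By (9),

$$\sum_{m:\,j_m=j}|g_m(I)|\min(\rho_m(s),\rho_m(t))^2\le C|I|^H\omega(y_j).$$

Apply (13), choosing for each index the endpoint of $I$ that minimizes its $\rho$. This yields

$$|R_n(I,I)|\le Cn^{-1/2}|I|^{2H}\sum_j\phi\Big(\frac{1+y_j}n\Big)\omega(y_j)\sum_{\delta\ge0}(1+\delta)^4\omega(2^\delta y_j).$$

If $y_j\ge1$, the inner sum is at most $Cy_j^{-H}$. By (11), these levels contribute at most $Cn^{-2H}$ to the outer sum.

If $y_j<1$, use the bound $\omega(y)\le y^{-\eta}$, valid for all $y>0$ with $\eta=\min(H,1-H)/2$. These levels contribute at most $Cn^{-2}\sum_{y_j<1}y_j^{1-H-\eta}\le Cn^{-2}$. Since $|I|^{2H}\le|I|^H$, the result follows. □

#### 3.1.4 Final approximation of $B$

For $a\ge-1$, let $N_a=\lfloor N/(4(a+2)^2)\rfloor$. Then $\sum_aN_a\le N/2$ and $\bar N_a\ge N/(8(a+2)^2)$. Define $X'$ by replacing each $Z_a$ with $a\ge-1$ in (7) by an independent copy of $Z^{(N_a)}$.

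Define $X$ from $X'$ by keeping, in the blocks $a\le-2$, only the terms with $|a|\le\lfloor\sqrt N/2\rfloor$ and $|m|<\lfloor\sqrt N/2\rfloor$. Then $X$ has at most $N$ terms. By (10), the discarded term $(a,m)$ has expected uniform norm at most $C2^{a(1-H)}(1+|m|)^{-7}$. Hence

$$d_k(X)\le d_k(X')+CN^{-3},$$

and it suffices to bound $d_k(X')$.

*Case $k\ge4$.* Couple the blocks independently, using (14) on $2^aT\cup\{0\}$. This gives

$$d_k(X')\le CN^{-H}\min(1,k/N)^{1/2}\sum_{a\ge-1}2^{-aH}(a+2)^3\le Ce_k(N).$$

*Case $k\le3$.* Both processes vanish at $0$, so it is enough to consider $0=t_0<t_1<t_2<t_3$. Put

$$I_i=[t_{i-1},t_i],\qquad h_i=|I_i|^H,\qquad\xi_i=B(I_i),\qquad\zeta_i=X'(I_i).$$

The covariance error of $X'$ is $R(I,I')=\sum_{a\ge-1}2^{-2aH}R_{N_a}(2^aI,2^aI')$. It satisfies (15) with $N$ in place of $\bar n$, because $\sum_a2^{-aH}(a+2)^5<\infty$. Consequently $R_{il}:=R(I_i,I_l)$ satisfies

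$$|R_{il}|\le Ce_3(N)\max(h_i,h_l).\tag{16}$$

The diagonal entries and those involving $I_1$ are covered directly. The entry $R_{23}$ follows by expanding $R(I_2\cup I_3,I_2\cup I_3)$.

By (4), the correlation matrix of $\xi$ has determinant at least $c$, so its inverse is bounded. Thus the dual basis $(\xi_i^*)$ of $(\xi_i)$ in their $L^2$ span satisfies $\operatorname{sd}\xi_i^*\le C/h_i$. Relabel so that $h_1\ge h_2\ge h_3$, and set

$$U_i=\tfrac12R_{ii}\xi_i^*+\sum_{l<i}R_{il}\xi_l^*.$$

Then $\operatorname{sd}U_i\le Ce_3(N)$ by (16), and $\mathbb E(U_i\xi_l+\xi_iU_l)=R_{il}$. It follows that $\xi+U$ has the same Gaussian distribution as $\zeta+U'$, where $U'$ is a copy of $U$ independent of $\zeta$. Hence

$$\mathcal W(\xi,\zeta)\le2\,\mathbb E\max_i|U_i|\le Ce_3(N).$$

Summing the increments costs a factor $3$. This proves statement 1 of Theorem 1. □

### 3.2 Lower bounds for series

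For $n\ge1$ and a process $X$, put

$$I_i=\Big[\frac{2i-2}{2n},\frac{2i-1}{2n}\Big],\qquad\xi_i=(2n)^HB(I_i),\qquad\zeta_i=(2n)^HX(I_i),\qquad1\le i\le n.$$

For any set $S$ of at most $k/2$ indices,

$$\mathcal W(\xi_S,\zeta_S)\le2(2n)^Hd_k(X).\tag{17}$$

The covariance matrix $\Gamma$ of $\xi$ has unit diagonal. By self-similarity and (3),

$$z^\top\Gamma z\ge c_H\int_{\pi/2}^{3\pi/2}\Big|\sum_lz_le^{2\mathbf il\theta}\Big|^2|e^{\mathbf i\theta}-1|^2\theta^{-2H-1}d\theta\ge\gamma|z|^2,\tag{18}$$

where $\gamma\in(0,1]$ depends only on $H$. Also, under any coupling of two centered Gaussian variables,

$$\mathbb E|U-V|\ge\big|\mathbb E|U|-\mathbb E|V|\big|=\sqrt{2/\pi}\,|\operatorname{sd}U-\operatorname{sd}V|.\tag{19}$$

Now let $X$ be a series with $N$ terms, and take $n=2N$. The covariance matrix $\Gamma'$ of $\zeta$ has rank at most $N$. Let $P$ be the orthogonal projection onto an $N$-dimensional subspace of its kernel. With $\Delta=\Gamma-\Gamma'$,

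$$\operatorname{tr}(P\Delta)=\operatorname{tr}(P\Gamma)\ge\gamma N.\tag{20}$$

#### 3.2.1 Two or three dates

We may assume $d_2(X)\le1$. By (19), the variances of $X(I)$ and $B(I)$ differ by at most $Cd_2(X)$ for every $I\subset[0,1]$. Polarization gives $|\Delta_{il}|\le Cn^{2H}d_2(X)$. By (20) and the Cauchy–Schwarz inequality,

$$\gamma N\le\sqrt N\cdot Cn^{1+2H}d_2(X).$$

Therefore $d_3(X)\ge d_2(X)\ge cN^{-2H-1/2}$.

If some $\Delta_{ii}\ge\gamma/2$, then (17) and (19) give the stronger bound $d_2(X)\ge cN^{-H}$. For a truncated expansion, $\Delta$ is positive semidefinite, so $\operatorname{tr}\Delta\ge\gamma N$ by (20) and such an index exists. This proves statement 3.

#### 3.2.2 Four dates or more

By the last paragraph, we may assume that all $\Delta_{ii}<\gamma/2$. Let $M$ be $P$ with its diagonal set to zero. Its eigenvalues lie in $[-1,1]$, and (20) gives $\operatorname{tr}(M\Delta)\ge\gamma n/4$.

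Let $S$ be a uniformly random set of $q=\min(\lfloor k/2\rfloor,n)\ge2$ indices. Let $\pi_2$ and $\pi_3\le\pi_2$ be the probabilities that $S$ contains two, respectively three, given indices (with $\pi_3=0$ if $n=2$). Set $v^2=\pi_2n\ge q^2/(2n)$. Since $M$ has zero diagonal, the principal submatrices satisfy

$$\mathbb E_S\operatorname{tr}(M_S\Delta_S)=\pi_2\operatorname{tr}(M\Delta)\ge\gamma v^2/4,$$

$$\mathbb E_S\operatorname{tr}(M_S\Gamma_SM_S)=(\pi_2-\pi_3)\operatorname{tr}M^2+\pi_3\operatorname{tr}(M\Gamma M)\le v^2.$$

Fix $S$ and an orthonormal eigenbasis $(b_l)$ of $M_S$, with eigenvalues $\mu_l\in[-1,1]$. Let $s_l=\operatorname{sd}\langle b_l,\xi_S\rangle$ and $s_l'=\operatorname{sd}\langle b_l,\zeta_S\rangle$. Under an optimal coupling in (17), inequality (19) and Jensen's inequality give

$$\Big(\sum_l(s_l-s_l')^2\Big)^{1/2}\le\sqrt{\pi/2}\;\mathbb E|\xi_S-\zeta_S|\le\sqrt{2\pi q}\,(2n)^Hd_k(X)=:w.$$

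Hence

$$\operatorname{tr}(M_S\Delta_S)=\sum_l\mu_l\big(2s_l(s_l-s_l')-(s_l-s_l')^2\big)\le2w\sqrt{\operatorname{tr}(M_S\Gamma_SM_S)}+w^2.$$

Averaging over $S$ yields $\gamma v^2/4\le2wv+w^2$, so $w\ge\gamma v/12$. Thus $d_k(X)\ge cn^{-H}\sqrt{q/n}\ge ce_k(N)$, which completes the proof of Theorem 1. □

### 3.3 Complexity of ReLU generators

Let $L=\lceil\log_2(1/\varepsilon)\rceil$ and $b=C_0L$, where $C_0$ is a large integer depending on $H$. A quantity is called *polylogarithmic* if it is at most $L^C$. The terms $o(\varepsilon)$ below are uniform in $k$.

#### 3.3.1 A local discrete model

Let $J_+$ and $J_-$ be the least integers with $2^{-J_+H}\le\varepsilon/L$ and $2^{-J_-(1-H)}\le\varepsilon/L$. Define $B^\circ$ by restricting (5) to $-J_-\le j\le J_+$ and replacing $\Psi$ by $\Psi\mathbb 1_{[-L^3,L^3]}$.

For $t\in[0,1]$, level $j$ of (5) has variance at most $C4^{-jH}\min(1,4^j)$. Together with (6), this gives $\operatorname{sd}(B(t)-B^\circ(t))\le C\varepsilon/L$. On the grid $\mathbb D=2^{-b}\mathbb Z\cap[0,1]$, the Gaussian maximal inequality and the Hölder continuity of $B$ then give

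$$\mathbb E\max_{\mathbb D}|B-B^\circ|\le C\sqrt b\,\varepsilon/L=o(\varepsilon),\qquad\mathbb E\sup_{|s-t|\le2^{1-b}}|B(s)-B(t)|=o(\varepsilon).\tag{21}$$

One value of $B^\circ$ involves polylogarithmically many coefficients, and the whole path involves at most $\varepsilon^{-1/H}L^C$. So any $k$ values involve at most $Q^2$ coefficients, for some power of two $Q\le\sqrt KL^C$.

Let $U_{j,m}$ be the word formed by the first $b$ binary digits of $\Phi(G_{j,m})$. These words are independent and uniform. Replace $G_{j,m}$ by the value of $\Phi^{-1}$ at the midpoint of the corresponding dyadic interval. The mean error is at most $C2^{-b/2}$ per coefficient [11, Theorem 1], hence $o(\varepsilon)$ in total if $C_0$ is large.

The resulting sum can be evaluated within $\varepsilon^2$ using polylogarithmically many bit operations. The quantiles are computed by bisection. By (6), the Taylor polynomial of $\Psi$ of degree $50L^3$ has error at most $C2^{-50L^3}$ on $[-L^3,L^3]$. Its coefficients and the numbers $2^{-jH}$ are stored with polylogarithmically many digits.

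Call the computed value $\widehat B(t)$. Then $\mathbb E\max_{\mathbb D}|B-\widehat B|=o(\varepsilon)$. Boolean circuits of polylogarithmic size compute the indices needed at $t\in\mathbb D$, and then $\widehat B(t)$ from $t$ and the corresponding words.

#### 3.3.2 How to produce the words from a short seed

We use polynomial hashing [24] with the splitting method of [8]. Encode each index $(j,m)$ in $b$ bits, as an element $y$ of the field $\mathbb F_{2^b}$. Let $P_0,\dots,P_{Q^2}$ be independent uniform polynomials of degree less than $b$. The values of each one at $b$ distinct points are independent and uniform.

Let the first $2\log_2Q$ bits of $P_0(y)$ define a bucket $\beta(y)\in\{1,\dots,Q^2\}$. We use $P_{\beta(y)}(y)$ in place of $U_{j,m}$.

For a fixed set of at most $Q^2$ indices, the probability that some bucket receives $b$ or more of them is at most

$$Q^2\binom{Q^2}{b}Q^{-2b}\le Q^2/b!\le\varepsilon^2.$$

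Conditionally on any $P_0$ outside this event, the words are independent and uniform. Their joint distribution is therefore correct up to $\varepsilon^2$ in total variation.

#### 3.3.3 Architecture

The network has Gaussian inputs $G_{-1},G_0,\dots,G_Q$. Put $z_i=\frac12+2^{-b-1}G_i$. With probability at least $1-\varepsilon^2$, all the $z_i$ lie in $(0,1)$.

*Storage.* The binary digits of $z_i$ after position $2b+1$ are those of the fractional part of $2^bG_i$. Comparing a Riemann sum with its integral shows that the density of this fractional part is within $2^{-b}$ of $1$. We read $P_0$ from these digits of $z_0$, and $Q$ polynomials from $Qb^2$ such digits of each of $z_1,\dots,z_Q$. The total variation error is at most $(Q+1)2^{-b}\le\varepsilon^2$.

*Digits.* The first $n$ digits of $z\in(0,1)$ are obtained with complexity $Cn$ by iterating $z\mapsto2z-\theta(z)$, where

$$\theta(z)=\big(\sigma(z-\tfrac12+\eta)-\sigma(z-\tfrac12)\big)/\eta.$$

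The result is exact if $z$ is at distance more than $\eta$ from $2^{-n}\mathbb Z$.

*Time.* Extract $b$ digits of $(1-2^{-b})t+2^{-b}z_{-1}$. They define $\hat t\in\mathbb D$ with $|\hat t-t|\le2^{1-b}$. The perturbed time has a density bounded independently of $t$. We can thus choose $\eta$, depending on $k$ and $\varepsilon$, so that for any $k$ dates all extractions from the dates and from $z_0,\dots,z_Q$ are exact with probability at least $1-\varepsilon^2$.

*Evaluation.* Boolean circuits are simulated at constant cost per gate, since $\mathrm{NAND}(u,v)=1-\sigma(u+v-1)$. For each needed index $y$, compute $\beta(y)$ and the indicator vector $(\delta_i)_{1\le i\le Q}$ of the input that stores $P_{\beta(y)}$. This input equals $\sum_i\sigma(z_i+\delta_i-1)$. Extract its digits, select the coefficients of $P_{\beta(y)}$, and evaluate this polynomial at $y$. Finally compute $\widehat B(\hat t)$ and clip it to $[-L,L]$. Each index costs at most $QL^C$, so the total complexity is at most $\sqrt KL^C$.

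*Error.* Fix $T$ with $\#T\le k$. The rounded dates depend only on $G_{-1}$, which is independent of the polynomials. The output on $T$ is therefore within $C\varepsilon^2$, in total variation, of the clipped vector $(\widehat B(\hat t))_{t\in T}$ built from an fBm independent of $G_{-1}$. This costs at most $CL\varepsilon^2$ in $\mathcal W$. Clipping is $1$-Lipschitz, and $\mathbb E(\|B\|_\infty-L)_+=o(\varepsilon)$. With (21), the total error is $o(\varepsilon)$. This proves the upper bound in Theorem 3.

#### 3.3.4 Lower bound

We may assume that $K$ is larger than a constant. Let $X=f(\cdot,G_{1:N})$ have complexity $\mathcal C$ and satisfy $d_k(X)\le\varepsilon$. Define $\xi$ and $\zeta$ as in Subsection 3.2, with $n=\lfloor c_0K\rfloor$ and a small $c_0\le1/2$.

By (17), some coupling satisfies $\mathbb E\max_i|\xi_i-\zeta_i|\le2(2c_0)^H=:\eta^2$. The indicators $\mathbb 1_{\xi_i>0}$ and $\mathbb 1_{\zeta_i>0}$ then differ with probability at most $2\eta$. Let $\mathcal A\subset\{0,1\}^n$ be the set of patterns $(\mathbb 1_{\zeta_i>0})_i$ that the network can produce. By Markov's inequality, the pattern of $\xi$ lies within Hamming distance $8\eta n$ of $\mathcal A$ with probability at least $3/4$.

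By (18), $\xi$ has the distribution of $\sqrt\gamma\,G+\xi'$, with $G$ standard and independent of $\xi'$. With probability at least $7/8$, half or more of the $|\xi_i'|$ are at most $4$. Given such a $\xi'$, each pattern has probability at most $\Phi(4/\sqrt\gamma)^{n/2}$. Hence

$$\frac58\le\#\mathcal A\cdot\Phi(4/\sqrt\gamma)^{n/2}\sum_{l\le8\eta n}\binom nl.$$

For $c_0$ small, this gives $\#\mathcal A\ge e^{cn}$. By the Sauer–Shelah lemma, $\mathcal A$ has VC dimension at least $cn$.

A class with $p$ real parameters, computed by $q$ arithmetic operations and comparisons, has VC dimension at most $4p(q+2)$; see [14] and [2, Theorem 8.4]. Apply this to $(s,t)\mapsto\mathbb 1_{f(t,z)>f(s,z)}$. Its parameters are those of the network and the coordinates of $z$ connected to it, so $p,q\le C\mathcal C$. Thus $cn\le C\mathcal C^2$, and Theorem 3 is proved. □

## A Proof of Proposition 2

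We combine Gaussian interpolation, as in [6, 7], with a martingale estimate of the Hessian. Brownian martingales are used to bound second-order quantities in a different problem in [10].

**Reduction.** By Kantorovich duality and mollification, it suffices to bound $|\mathbb Ef_0(Y)-\mathbb Ef_0(G)|$ for smooth $f_0$ with bounded derivatives and $\sum_i\kappa_i|\partial_if_0|\le1$.

Put $\tau_i=\tau\kappa_i$. If $\tau>0$, choose smooth functions $\chi_i$ with $\chi_i(0)=0$ and $0\le\chi_i'\le1$, such that $\chi_i'=0$ on $[-\tau_i,\tau_i]$ and $\chi_i'=1$ outside $[-2\tau_i,2\tau_i]$. If $\tau=0$, take the identity. Let $f(x)=f_0((\chi_i(x_i))_i)$. Then $|f-f_0|\le2\tau$ and $\sum_i\kappa_i|\partial_if|\le1$.

Take $Y$ and $G$ independent, and let $V_s=\sqrt s\,Y+\sqrt{1-s}\,G$. The variances agree, so Gaussian integration by parts gives

$$|\mathbb Ef(Y)-\mathbb Ef(G)|\le\frac12\int_0^1\sum_{i,l}\alpha_i\alpha_l\,|\mathbb E\,\partial_{il}f(V_s)|\,ds.\tag{22}$$

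Fix $s<1$. Write $G=\beta(1)$ for a Brownian motion $\beta$ independent of $Y$. Let $\mathcal F_u$ be generated by $Y$ and $\beta|_{[0,u]}$, and define the bounded continuous martingales

$$M_i(u)=\kappa_i\mathbb E[\partial_if(V_s)\mid\mathcal F_u],\qquad p_i(u)=\kappa_i\mathbb E[\,|\partial_if(V_s)|\mid\mathcal F_u],\qquad D_{il}(u)=\mathbb E[\partial_{il}f(V_s)\mid\mathcal F_u].$$

The matrix $D$ is symmetric, $\sum_ip_i\le1$, and $d\langle M_i\rangle=(1-s)\kappa_i^2\sum_lD_{il}^2\,du$. Write $\bar p_i=\mathbb Ep_i(u)$.

**An energy estimate.** The martingales $m^\pm=(p_i\pm M_i)/2$ lie between $0$ and $p_i$. For $\delta>0$, Itô's formula for $\sqrt{m^\pm+\delta}$ gives

$$\mathbb E\int_{1/2}^1(m^\pm+\delta)^{-3/2}d\langle m^\pm\rangle\le8\,\mathbb E\big(\sqrt{m^\pm(1/2)+\delta}-\sqrt\delta\big)\le8\,\mathbb E\sqrt{p_i(1/2)}.$$

Since $d\langle M_i\rangle\le2\,d\langle m^+\rangle+2\,d\langle m^-\rangle$,

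$$(1-s)\kappa_i^2\,\mathbb E\int_{1/2}^1(p_i+\delta)^{-3/2}\sum_lD_{il}^2\,du\le32\,\mathbb E\sqrt{p_i(1/2)}.\tag{23}$$

**The gain from the threshold.** With $\eta_i=e^{-\tau_i^2/128}$, we claim that

$$\mathbb E\sqrt{p_i(1/2)}\le3\eta_i\sqrt{\bar p_i}.\tag{24}$$

For $\tau=0$ this follows from Jensen's inequality. Otherwise, consider the event

$$\mathcal E=\{|Y_i|>\tau_i/2\}\cup\{|\beta_i(1/2)|>\tau_i/8\}\in\mathcal F_{1/2}.$$

Its probability is at most $2\eta_i^2$. If $\partial_if(V_s)\ne0$, the $i$-th coordinate of $V_s$ exceeds $\tau_i$ in absolute value. Outside $\mathcal E$, this forces $|\beta_i(1)|>\tau_i/2$, and hence $|\beta_i(1/2)-\beta_i(1)/2|>\tau_i/8$.

This last Gaussian variable has variance $1/4$ and is independent of $V_s$. Therefore $\mathbb E[p_i(1/2)\mathbb 1_{\mathcal E^c}]\le\eta_i^4\bar p_i$. Applying the Cauchy–Schwarz inequality on $\mathcal E$ and on $\mathcal E^c$ proves (24).

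**Use of symmetry.** Set

$$b_i=\alpha_i^2/\kappa_i,\qquad\Sigma=\sum_ib_i^2\eta_i,\qquad w_i(u)=b_i\eta_i^{-1/2}\kappa_i^2\,(p_i(u)+\delta)^{-3/2}.$$

By (23), (24) and $\sum_i\bar p_i\le1$,

$$(1-s)\,\mathbb E\int_{1/2}^1\sum_{i,l}w_iD_{il}^2\,du\le96\sum_ib_i\sqrt{\eta_i\bar p_i}\le96\,\Sigma^{1/2}.\tag{25}$$

The symmetry of $D$ gives $\sum_{i,l}\sqrt{w_iw_l}\,D_{il}^2\le\sum_{i,l}w_iD_{il}^2$. By the Cauchy–Schwarz inequality,

$$\sum_{i,l}\alpha_i\alpha_l|D_{il}|\le\Big(\sum_{i,l}w_iD_{il}^2\Big)^{1/2}\sum_i\alpha_i^2w_i^{-1/2}.$$

By Hölder's inequality, the last factor satisfies

$$\sum_i\alpha_i^2w_i^{-1/2}=\sum_i(b_i^2\eta_i)^{1/4}(p_i+\delta)^{3/4}\le\Sigma^{1/4}\Big(1+\sum_i\delta\Big)^{3/4}.$$

For every $u$ we have $|\mathbb E\,\partial_{il}f(V_s)|\le\mathbb E|D_{il}(u)|$. Average over $u\in[1/2,1]$, use (25), and let $\delta\to0$. We obtain

$$\sum_{i,l}\alpha_i\alpha_l\,|\mathbb E\,\partial_{il}f(V_s)|\le\Big(\frac{192\,\Sigma}{1-s}\Big)^{1/2}.$$

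So (22) is at most $\sqrt{192\,\Sigma}\le14\sqrt\Sigma$. Returning from $f$ to $f_0$ adds $4\tau$. □

## References

[1] M. Allouche, S. Girard, and E. Gobet. A generative model for fBm with deep ReLU neural networks. *J. Complexity*, 73:101667, 2022.

[2] M. Anthony and P. L. Bartlett. *Neural network learning: theoretical foundations*. Cambridge Univ. Press, 1999.

[3] A. Ayache and M. S. Taqqu. Rate optimality of wavelet series approximations of fractional Brownian motion. *J. Fourier Anal. Appl.*, 9(5):451–471, 2003.

[4] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. In *Adv. Neural Inf. Process. Syst.*, volume 31, 2018.

[5] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 10(8):2159–2173, 1998.

[6] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

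[7] V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162:47–70, 2015.

[8] M. Dietzfelbinger and M. Rink. Applications of a splitting trick. In *ICALP*, 2009.

[9] J. Dziubański and E. Hernández. Band-limited wavelets with subexponential decay. *Canad. Math. Bull.*, 41(4):398–403, 1998.

[10] R. Eldan. Second-order bounds on correlations between increasing families. *Combinatorica*, 42, 2022.

[11] M. B. Giles, M. Hefter, L. Mayer, and K. Ritter. Random bit quadrature and approximation of distributions on Hilbert spaces. *Found. Comput. Math.*, 19:205–238, 2019.

[12] E. D. Gluskin. On a problem concerning diameters. *Dokl. Akad. Nauk SSSR*, 219, 1974.

[13] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 64(1):85–96, 1989.

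[14] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18:131–148, 1995.

[15] O. Goldreich, S. Goldwasser, and A. Nussboim. On the implementation of huge random objects. *SIAM J. Comput.*, 39(7):2761–2822, 2010.

[16] J.-P. Kahane. Hélices et quasi-hélices. In *Mathematical analysis and applications, Part B*, pages 417–433. Academic Press, 1981.

[17] T. Kühn and W. Linde. Optimal series representation of fractional Brownian sheets. *Bernoulli*, 8(5):669–696, 2002.

[18] X. Li, T.-K. L. Wong, R. T. Q. Chen, and D. Duvenaud. Scalable gradients for stochastic differential equations. In *AISTATS*, 2020.

[19] V. E. Maiorov. Average $n$-widths of the Wiener space in the $L_\infty$-norm. *J. Complexity*, 9(2):222–230, 1993.

[20] B. B. Mandelbrot and J. W. Van Ness. Fractional Brownian motions, fractional noises and applications. *SIAM Rev.*, 10:422–437, 1968.

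[21] Y. Meyer, F. Sellan, and M. S. Taqqu. Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion. *J. Fourier Anal. Appl.*, 5(5):465–494, 1999.

[22] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62:626–633, 1967.

[23] M. Talagrand. Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist.*, 28(3):355–363, 1992.

[24] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. System Sci.*, 22(3):265–279, 1981.

[25] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018.
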